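# Control Variates Are Necessary: The Round Complexity of Local Update Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Local update methods exchange accuracy for speed of convergence. We show that no hyperparameter schedule or server optimizer avoids this exchange, and we determine its cost. We classify linear-span client procedures by the fraction $\eta\in[0,1]$ of gradient weight that they leave uncancelled. FedAvg, FedProx and MAML have $\eta=1$, and exact control variates have $\eta=0$. Consider strongly convex clients with identical Hessians, condition number $\kappa=L/\mu$ and gradient heterogeneity $\zeta$, sampled $M$ per round. The minimax number of rounds needed to reach distance $\varepsilon$ from the optimum is

$$
\Theta\left(1+\sqrt\kappa\,\log\Big(1+\frac{\eta\zeta}{\varepsilon\sqrt{\mu L}}\Big)+\frac{\zeta^2}{\mu^2\varepsilon^2M}\right).
$$

The lower bound allows randomized servers, unlimited local steps and unlimited uploads. For $\eta=1$, FedProx clients attain this rate without any similarity assumption, so Hessian similarity has no worst-case value unless drift is corrected. We also find the exponent that connects this setting to quadratic models: under a Lipschitz $p$-th derivative, it is $2/(5p-1)$.

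## 1 Introduction

Federated learning and meta-learning methods let each client take several gradient steps on its own loss before communicating. Charles and Konečný (2021) collected many such methods into one family, LocalUpdate. On quadratic models, they showed that each member optimizes a surrogate loss, and that popular members improve its conditioning while displacing its minimizer. They left general losses and partial participation open. Wang (2026) recently found the exact frontier between bias and conditioning for fixed update rules on quadratics, together with a sharp bias bound for proximal updates on general losses.

These frontiers describe fixed points, and they do not bound communication from below. A server may change the hyperparameters in every round, extrapolate across rounds, or send its momentum to the clients. It is therefore unclear whether the trade-off constrains local update methods as a class.

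The question is sharpest when clients have similar Hessians. Methods with *control variates* then need few rounds (Shamir et al., 2014; Karimireddy et al., 2020a; Kovalev et al., 2022). If the losses differ only by linear terms, a single correction makes the problem homogeneous (Patel et al., 2024). Existing lower bounds do not say whether this correction is needed. Some concern Local SGD with a fixed step size (Woodworth et al., 2020; Glasgow et al., 2022; Patel et al., 2026). Others cover broad algorithm classes, but rely on dissimilar Hessians (Arjevani and Shamir, 2015; Patel et al., 2024).

**Contributions.** We prove lower bounds for whole classes of methods on clients whose Hessians agree everywhere.

1. We determine, up to absolute constants, the round complexity for every degree of drift correction, cohort size and accuracy (Theorem 1). Problems that take two rounds with a control variate can take $\Omega(\sqrt\kappa\log(1/\varepsilon))$ rounds without one.
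2. We show that LocalUpdate, with an increasing proximal parameter and server momentum, is optimal among uncorrected methods at every level of Hessian similarity.
3. We determine, up to logarithms, how the cost disappears as losses approach quadratics (Theorem 2). For Lipschitz Hessians the exponent is $2/9$.
4. We show that cancellation alone is not enough. On convex losses, clients that receive only a model face a similar lower bound, however they combine their gradients (Theorem 3).

Our main tool is a *screen*, a term shared by all losses that hides the hard part of the problem from any client that drifts. Behind it we place a maximum of affine functions, following Nemirovski and Yudin (1983). We also use local smoothing (Guzmán and Nemirovski, 2015; Garg et al., 2021) and random rotations (Woodworth and Srebro, 2016). The upper bounds combine known tools, credited where they appear.

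**Notation.** Norms are Euclidean unless marked otherwise, and $t_+=\max(t,0)$. We write $\asymp$ for equality up to absolute constant factors, and $\Pi_X$ for the orthogonal projection onto $X$.

## 2 Problem Setup

Clients $i\sim\mathcal P$ have losses $f_i:\mathbb R^d\to\mathbb R$. We seek the minimizer $x^*$ of $f=\mathbb E_i f_i$.

**Assumption 1.** Every $f_i$ is $\mu$-strongly convex and $L$-smooth.

**Assumption 2.** $\mathbb E_i\|\nabla f_i(x^*)\|^2\le\zeta^2$ and $\|x^*\|\le D$, where $D\ge\zeta/\mu$.

For a target distance $\varepsilon$, we put

$$
\kappa=L/\mu,\qquad \nu=\zeta/(\mu\varepsilon).
$$

A population is *tilted* if $f_i=f+\langle g_i,\cdot\rangle$ for all $i$. Tilted populations satisfy every Hessian similarity assumption with parameter zero. One example is regularized logistic regression in which clients share a feature distribution but label it differently.

### 2.1 Local Update Methods

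In each round, the server prepares $M$ instructions, using its past observations and private randomness. An instruction consists of a local rule and a subspace $X$ spanned by at most $J$ vectors. These might be the current model, earlier models, or an estimate of $\nabla f$. The number $J$ is arbitrary but independent of $d$.

Each instruction then goes to an independent draw $i\sim\mathcal P$. The client visits finitely many points of the form

$$
z_k=x_k-\sum_{j\le k}b_{kj}\big(\nabla f_i(z_j)-\mu z_j\big),\qquad x_k\in X,\quad b_{kk}\ge0. \tag{1}
$$

At each point it observes the germ of $f_i$, which includes the value and all derivatives that exist there. The vectors $x_k$, the weights $b_{kj}$ and the number of steps may depend on earlier observations. The server receives everything that the client observed. After the last round, it may output any point $\hat x$.

Every procedure that stays in the span of $X$ and its own gradients can be written as (1). Taking $b_{kk}>0$ also allows exact proximal steps. These are uniquely defined because $f_i-\frac\mu2\|\cdot\|^2$ is convex.

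A tilt $g_i$ enters (1) with total weight $\sum_jb_{kj}$, which motivates our classification.

**Definition 1.** A method is *$\eta$-uncorrected* if its weights always satisfy

$$
\Big|\sum_jb_{kj}\Big|\ge\eta\sum_j|b_{kj}|. \tag{2}
$$

In LocalUpdate, a client starts at the broadcast model $x$ and takes $K$ steps with learning rate $\gamma$ and proximal parameter $\alpha$. It returns a linear combination of its gradients. Each step reads

$$
z_{k+1}=\big(1-\gamma(\mu+\alpha)\big)z_k+\gamma\alpha x-\gamma\big(\nabla f_i(z_k)-\mu z_k\big).
$$

If $\gamma(\mu+\alpha)\le1$, all weights in (1) are nonnegative, so $\eta=1$. This remains true when $\gamma$ and $\alpha$ vary, or when vectors from the server are added to the steps.

*Table 1: Examples. The server optimizer is arbitrary in every row.*

| Client procedure | $\eta$ |
|---|---|
| FedAvg, Reptile, FedProx, FOMAML, MAML, with $\gamma(\mu+\alpha)\le1$ | $1$ |
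| The same steps with server momentum added | $1$ |
| Exact local or proximal minimization | $1$ |
| Newton or tensor steps computed at the server's point | $1$ |
| Steps along $\nabla f_i(z)+c\,(\hat g-\nabla f_i(x))$, with $\hat g$ from the server and $0\le c\le 1$ | $\frac{1-c}{1+c}$ |
| Exact control variates, as in DANE ($c=1$) | $0$ |

We write $T_\eta$ for the least $T\ge1$ such that, in every dimension, some $\eta$-uncorrected $T$-round method achieves $\|\hat x-x^*\|\le\varepsilon$ with probability at least $4/5$ on every population in a given class.

## 3 Round Complexity of Local Update Methods

**Theorem 1.** *Let $\kappa\ge3600$ and $\eta\in[0,1]$. Over tilted populations satisfying Assumptions 1 and 2,*

$$
T_\eta\asymp1+\sqrt\kappa\,\log\Big(1+\frac{\eta\nu}{\sqrt\kappa}\Big)+\frac{\nu^2}{M}. \tag{3}
$$

*For $\eta=1$, the same formula holds over all populations satisfying Assumptions 1 and 2, and hence over every intermediate class.*

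The last term is the cost of sampling clients. The middle term is the cost of drift, and it does not shrink with $M$.

### 3.1 The Lower Bound

**Lemma 1.** *Let $\eta>0$, and let $N$ be an integer with $6\le N\le\sqrt\kappa/10$. For all $T,M,J$, there is a dimension in which every $\eta$-uncorrected $T$-round method has*

$$
\|\hat x-x^*\|>\frac{\eta\zeta}{\mu}\cdot\frac{16^{-T/N}}{9N}
$$

*with probability at least $1/4$, on some tilted population satisfying Assumptions 1 and 2.*

The hard loss contains a sequence of hidden directions that must be found in order. A step of small total weight reveals only the next direction. A step of large total weight moves the client far along its tilt, by (2). There the screen dominates, and the loss is locally independent of the hidden directions. The server cannot offset the tilt in advance, since a freshly sampled tilt is almost orthogonal to $X$. Each round therefore reveals at most one direction. Appendix A gives the proof.

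### 3.2 A Matching Method

**Lemma 2.** *Under Assumptions 1 and 2, LocalUpdate with sufficiently large $K$, a geometric schedule for $\alpha$, and restarted server momentum achieves $\mathbb E\|\hat x-x^*\|^2\le\varepsilon^2$ in*

$$
O\big(1+\sqrt\kappa\log(1+\nu/\sqrt\kappa)+\nu^2/M\big)
$$

*rounds. The server broadcasts one model per round and sees only the average reply.*

Thus, when $\eta=1$, all the extra freedom in Section 2.1 is worth at most a constant factor. Appendix B proves Lemma 2 and completes Theorem 1.

## 4 Between Quadratic and General Losses

On tilted quadratics, averaging client minimizers is unbiased, so drift costs nothing. We now ask how quickly the cost grows away from this case.

Fix an integer $p\ge2$. Replace the $L$-smoothness in Assumption 1 by the requirement that the $p$-th derivative of each $f_i$ is $L_p$-Lipschitz. Define

$$
\Lambda=\left(\frac{L_p(\eta\zeta)^{p-1}}{\mu^p}\right)^{2/(5p-1)}.
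$$

**Theorem 2.** *Over tilted populations in this class, there are constants $c_p,C_p>0$ such that*

$$
T_\eta\ge c_p\left(1+\min\Big\{\eta\nu,\ \frac{\Lambda}{\sqrt{\log(e+\Lambda)}}\Big\}+\frac{\nu^2}M\right),
$$

$$
T_\eta\le C_p\left(1+\min\big\{\eta\nu,\ \Lambda+\log\log(e+\eta\nu)\big\}+\frac{\nu^2}M\right).
$$

For uncorrected methods and Lipschitz Hessians, $\Lambda=(L_2\zeta/\mu^2)^{2/9}$. Formally setting $p=1$ gives $\Lambda=\sqrt\kappa$, as in Theorem 1.

The exponent balances two costs. Local updates reach distance $r$ in about $\eta\zeta/(\mu r)$ rounds. From there, a $p$-th order method needs about $(L_pr^{p-1}/\mu)^{2/(3p+1)}$ rounds (Arjevani et al., 2019; Kovalev and Gasnikov, 2022). Running a local method and then a global one was proposed by Hou et al. (2022). Theorem 2 shows that no way of interleaving the two gains more than logarithms. The proof is in Appendix C.

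## 5 Comparing Local Update Methods

Throughout this section, $M$ is large enough that sampling error is negligible.

**The frontier.** By Theorem 1, the best distance that uncorrected methods can guarantee after $T$ rounds is of order

$$
\frac{\zeta}{\mu T}\quad\text{for }T\le\sqrt\kappa,\qquad\qquad
\frac{\zeta}{\sqrt{\mu L}}\,e^{-\Theta(T/\sqrt\kappa)}\quad\text{for }T\ge\sqrt\kappa.
$$

Local steps therefore provide a warm start, whose quality depends on $\zeta$ and not on $D$. Below distance $\zeta/\sqrt{\mu L}$, their worst-case rate is that of accelerated gradient descent.

**Server vectors without cancellation.** A control variate adds a vector from the server and subtracts the client's own gradient. Some methods keep only the first part, as MimeLite does with server momentum (Karimireddy et al., 2020b). These remain subject to the frontier above. Partial cancellation only rescales $\zeta$: finishing in $o(\sqrt\kappa)$ rounds requires $\eta=o(\varepsilon\sqrt{\mu L}/\zeta)$. By contrast, an exact control variate solves tilted problems in two rounds.

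**Cancellation without server vectors.** Call a method *model-only* if each client receives one point $x$ and visits only points in $x+\operatorname{span}\{\text{its earlier gradients}\}$. We place no restriction on the weights. We require $\|x\|\le R$, where $R$ is arbitrary but independent of $d$. The rest of Section 2.1 is unchanged.

**Theorem 3.** *For all $L,\zeta,D,R>0$ and $T,M\ge1$, there is a dimension in which every model-only $T$-round method has*

$$
\mathbb Ef(\hat x)-f(x^*)\ge\frac1{150}\min\Big\{\frac{\zeta D}T,\ \frac{LD^2}{T^2}\Big\}
$$

*on some tilted population of convex $L$-smooth losses with $\|g_i\|=\zeta$ and a minimizer $\|x^*\|\le D$.*

The proof is in Appendix D.

## 6 Limitations and Discussion

Our lower bounds concern high dimensions and large populations, in which sampled clients rarely return. They use exact local gradients, so they do not rely on gradient noise. They cover coordinate-wise optimizers such as Adam on the server, but not on the clients.

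Theorem 1 is tight for tilted populations at every $\eta$, and for general populations at $\eta=1$. We have not determined the joint dependence on partial correction and nonzero Hessian dissimilarity. The upper bound in Theorem 2 uses higher derivatives, and plain FedAvg clients may need more rounds there. Finally, we have proved Theorem 3 only without strong convexity.

## A Proof of Lemma 1

### A.1 A Smooth Maximum

We use a weighted form of the potential behind the entmax map (Peters et al., 2019). For $q\ge2$ and widths $w_j>0$, let

$$
S(\xi)=\min_{\lambda\in\mathbb R}\Big[\lambda+\sum_j\frac{w_j}q\Big(1+\frac{\xi_j-\lambda}{w_j}\Big)_+^q\Big].
$$

Write $t_j=(1+(\xi_j-\lambda)/w_j)_+$. The unique minimizing $\lambda$ satisfies $\sum_jt_j^{q-1}=1$. Hence $\max_j\xi_j\le\lambda\le\max_j\xi_j+\max_jw_j$. We obtain four properties.

**(S1)** $S$ is convex and continuously differentiable. Its partial derivatives $t_j^{q-1}$ are nonnegative and sum to one.

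**(S2)** $\max_j\xi_j\le S(\xi)\le\max_j\xi_j+2\max_jw_j$.

**(S3)** Deleting arguments cannot increase $S$. If each deleted $\xi_j$ is more than $w_j$ below the largest retained argument, deletion leaves $S$ unchanged near $\xi$. Indeed, the deleted terms vanish at the minimizing $\lambda$ of the retained ones.

**(S4)** If $q=2$, then for every $c\in\mathbb R$,

$$
S(\xi+\Delta)\le S(\xi)+\langle\nabla S(\xi),\Delta\rangle+\sum_j\frac{(\Delta_j-c)^2}{2w_j}.
$$

This follows by using $\lambda+c$ in the definition of $S(\xi+\Delta)$.

### A.2 The Population

We first take $\mu=1$ and rescale at the end. Set

$$
n=T+N,\qquad r=1-3/N,\qquad W=(1-1/N)^{-T},\qquad\zeta_0=8N\sqrt W.
$$

Choose $a_1,\dots,a_n>0$ with $a_{j+1}^2=ra_j^2$ and $\sum_ja_j^2=1$. Let $A_j=\sum_{l\ge j}a_l^2$. Then $A_j\le Na_j^2/3$ and $a_j^2\le4/N$.

Write $z=(u,y)\in\mathbb R^m\times\mathbb R^m$. Let $e_1,\dots,e_n$ be orthonormal vectors in the first factor, and put $u_j=\langle u,e_j\rangle$. Define the affine functions

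$$
h_j(z)=A_j-\sum_{l<j}a_lu_l-Na_ju_j\quad(1\le j\le n),\qquad
h_{n+1}(z)=-\sum_{l\le n}a_lu_l.
$$

Their gradients have norm at most $3\sqrt N$. For a small $\theta\in(0,1/2]$, define the screen

$$
h_0(z)=\theta\sqrt{1+\|u\|^2}+\tfrac12\sqrt{W^2+\zeta_0^2\|y\|^2}-4W.
$$

Let $\Phi=S(h_1,\dots,h_{n+1})$, with widths $w_j=a_j^2/4$ and $w_{n+1}=w_n$. Let $F=S(\Phi,h_0)$, with both widths equal to $W$. By (S1), $F$ is convex. The losses are

$$
f(z)=\tfrac12\|z\|^2+F(z),\qquad f_v(z)=f(z)+\frac{\zeta_0}\eta\langle v,z\rangle,
$$

where $v$ is uniform on the $2m$ signed coordinate vectors of the second factor. This population is tilted and $1$-strongly convex, with heterogeneity $\zeta_0/\eta$.

**Lemma 3.** *The minimizer of $f$ is $x^*=(\sum_ja_je_j,0)$. If $q=2$, then $f$ is $100N^2$-smooth.*

*Proof.* At $x^*$ we have $h_{n+1}=-1$, and for $j\le n$,

$$
h_j-h_{n+1}=2A_j-Na_j^2\le-Na_j^2/3<-w_j.
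$$

Also $h_0\le1-7W/2<-1-W\le\Phi-W$. By (S3), $F$ equals $h_{n+1}$ plus a constant near $x^*$. Thus $\nabla f(x^*)=0$.

Now let $q=2$, and move $z$ by $\delta$. With $\delta_l=\langle\delta,e_l\rangle$, the change in $h_j-h_{n+1}$ is

$$
a_j\Big(\sum_{l\ge j}r^{(l-j)/2}\delta_l-N\delta_j\Big).
$$

The linear map in parentheses has norm at most $(1-\sqrt r)^{-1}+N\le2N$. Applying (S4), with $c$ the change in $h_{n+1}$, shows that $\Phi$ is $16N^2$-smooth. The screen is $32N^2$-smooth, and $\Phi-h_0$ is $6N\sqrt W$-Lipschitz. A second application of (S4) shows that $F$ is $(32+36)N^2$-smooth. ∎

### A.3 Screening

For $1\le t\le T$, define $F^{(t)}$ and $f_v^{(t)}$ by deleting $h_{t+1},\dots,h_{n+1}$ from $\Phi$. These functions do not depend on $e_{t+1},\dots,e_n$.

**Lemma 4.** *There is a $\theta>0$, depending only on $N,T,\eta$, such that the following holds for every $q\ge2$. Suppose that*

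$$
\|\Pi_Xv\|\le\theta^2\qquad\text{and}\qquad\|\Pi_Xe_l\|\le\theta^2\ \text{ for all }l\ge t. \tag{4}
$$

*If an $\eta$-uncorrected client runs on $f_v^{(t)}$, then $f_v=f_v^{(t)}$ near every point it visits.*

*Proof.* Below, $C$ denotes constants depending only on $N,T,\eta$. A visited point has the form

$$
z=x-\frac{\zeta_0}\eta\Big(\sum_jb_j\Big)v-\sum_jb_j\nabla F^{(t)}(z_j),\qquad x\in X.
$$

Put $s=\sum_j|b_j|$ and $\omega=\theta^2\|x\|+\theta s$. Each gradient of $F^{(t)}$ is a convex combination of gradients of $h_0,\dots,h_t$. Its components are therefore bounded in absolute value by $\theta$ along $e_l$ for $l>t$, by $\theta+Na_t$ along $e_t$, and by $\zeta_0/2$ along $v$. With (2) and (4), this gives

$$
|u_l|\le\omega\ \ (l>t),\qquad|u_t|\le\omega+sNa_t,\qquad\|y\|\ge\frac{s\zeta_0}2-\omega,\qquad\|x\|\le\|z\|+Cs. \tag{5}
$$

From now on, evaluate all functions at $z$, and let $\bar h=\max_{1\le l\le t}h_l$. By (S3), the conclusion holds if $h_j<\bar h-w_j$ for every $j>t$. It also holds if $\Phi<h_0-W$. Suppose that both conditions fail. Then

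$$
h_{j}\ge\bar h-a_t^2/4\ \text{ for some }j>t,\qquad\text{and}\qquad h_0\le\Phi+W. \tag{6}
$$

*Step 1: the total weight is large.* For this $j$, (5) gives

$$
a_t^2/4\ge h_t-h_j\ge a_t^2-(N-1)a_tu_t-C\omega\ge a_t^2(1-N^2s)-C\omega.
$$

So $s\ge3/(4N^2)-C\omega$. Using (5) again,

$$
\zeta_0\|y\|/2\ge\zeta_0^2s/4-C\omega\ge12W-C\omega. \tag{7}
$$

*Step 2: the screen is low.* Let $\pi_l=-\sum_{k\le l}a_ku_k$, with $\pi_0=0$. Then

$$
\pi_l=(1-1/N)\pi_{l-1}+(h_l-A_l)/N.
$$

By induction, $\pi_t\le(1-c_t)\bar h$, where $c_t=(1-1/N)^t\ge1/W$. Hence every $k>t$ satisfies

$$
h_k\le1+\pi_t+C\omega\le1+(1-c_t)\bar h+C\omega.
$$

Taking $k=j$ and using (6) gives $c_t\bar h\le5/4+C\omega$. Substituting back shows that all of $h_1,\dots,h_{n+1}$ are at most $5W/4+C\omega$. By (S2) and (6), $h_0\le3W+C\omega$. Therefore

$$
\theta\|u\|+\zeta_0\|y\|/2\le7W+C\omega. \tag{8}
$$

*Step 3: contradiction.* Inequalities (7) and (8) force $\omega\ge1/C$. On the other hand, (5) and (8) give $s\le C(1+\omega)$ and $\theta\|x\|\le C(1+\omega)$. By the definition of $\omega$, it follows that $\omega\le C\theta(1+\omega)$. These two bounds are incompatible for small $\theta$. ∎

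### A.4 Randomized Servers

Draw $(e_1,\dots,e_n)$ uniformly among orthonormal tuples. Consider the *truncated run*, in which clients in round $t$ use $f_v^{(t)}$.

In this run, the instructions for round $t$ depend on the tuple only through $e_1,\dots,e_{t-1}$. Given the past and those vectors, each $e_l$ with $l\ge t$ is uniform on the unit sphere of their orthogonal complement in the first factor. The vector $v$ is drawn after $X$ is chosen. Thus

$$
\mathbb E\|\Pi_Xe_l\|^2\le\frac J{m-n},\qquad\mathbb E\|\Pi_Xv\|^2\le\frac Jm.
$$

By Markov's inequality and a union bound, (4) fails for some client with probability at most $TM(n+1)J/(\theta^4(m-n))$. Choose $m$ so that this is at most $1/4$. Outside this event, Lemma 4 and the uniqueness of implicit steps show that the true and truncated runs coincide.

The truncated output depends on the tuple only through $e_1,\dots,e_T$. Given these, the vector $\sum_{l>T}a_le_l$ is symmetrically distributed. With probability at least $1/2$, it has nonpositive inner product with $\hat x$, and then $\|\hat x-x^*\|^2\ge A_{T+1}$. So with probability at least $1/4$, the true run satisfies

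$$
\|\hat x-x^*\|^2\ge A_{T+1}\ge(1-e^{-3})r^T.
$$

By averaging, this holds for some fixed tuple. Since $1-x\ge4^{-x}$ on $[0,1/2]$, we have $r^T\ge64^{-T/N}$ and $W\le4^{T/N}$. Therefore $\sqrt{A_{T+1}}/\zeta_0>16^{-T/N}/(9N)$.

Finally, take $q=2$ and replace each $f_v(z)$ by

$$
\mu c^2f_v(z/c),\qquad c=\frac{\eta\zeta}{\mu\zeta_0}. \tag{9}
$$

The new losses are $\mu$-strongly convex and $100N^2\mu$-smooth. Their heterogeneity is $\zeta$, their mean has a minimizer of norm $c\le D$, and all distances are multiplied by $c$. This proves Lemma 1. ∎

## B Proofs of Lemma 2 and Theorem 1

### B.1 The Proximal Surrogate

Let $P_i(x)$ minimize $f_i(z)+\frac\alpha2\|z-x\|^2$ over $z$, and let $\tilde f_i(x)$ be the minimum value. We use the standard properties of this Moreau envelope. Its gradient is

$$
\nabla\tilde f_i(x)=\alpha(x-P_i(x))=\nabla f_i(P_i(x)).
$$

It is $\min(\alpha,L)$-smooth, and it is $\mu/2$-strongly convex when $\alpha\ge\mu$. FedProx optimizes $\mathbb E_i\tilde f_i$ (Pathak and Wainwright, 2020), and Yu (2013) studied acceleration on such averages. Let $x_\alpha$ be its minimizer. A sharper form of the following bias bound is due to Wang (2026).

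**Lemma 5.** *We have $\|x_\alpha-x^*\|\le\zeta/(2\sqrt{\alpha\mu})$ and $\mathbb E\|\nabla\tilde f_i(x_\alpha)\|^2\le\zeta^2$.*

*Proof.* Put $q_i=\nabla\tilde f_i(x_\alpha)$ and $\sigma^2=\mathbb E\|q_i\|^2$. Both $q_i$ and $\nabla f_i(x^*)$ have mean zero, and $P_i(x_\alpha)=x_\alpha-q_i/\alpha$. Jensen's inequality and strong convexity give

$$
\mu\|x_\alpha-x^*\|^2\le\mathbb E\langle q_i-\nabla f_i(x^*),P_i(x_\alpha)-x^*\rangle\le(\zeta\sigma-\sigma^2)/\alpha.
$$

Both claims follow. ∎

### B.2 Server Momentum

The next lemma is a version of the analysis by Woodworth and Srebro (2021) of the method of Lan (2012).

**Lemma 6.** *Let $\phi=\mathbb E\phi_i$, with each $\phi_i$ convex and $\ell$-smooth. Let $w^*$ minimize $\phi$, and suppose that $\mathbb E\|\nabla\phi_i(w^*)\|^2\le\zeta^2$. Using $n$ gradient estimates, each averaged over $B\ge8n$ independent clients, one can find $w_n$ with*

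$$
\mathbb E\phi(w_n)-\phi(w^*)\le\frac{6\ell\,\mathbb E\|w_0-w^*\|^2}{n^2}+\frac{6n\zeta^2}{\ell B}.
$$

*Proof.* Assume $\phi(w^*)=0$. Set $s_t=(t+1)/(2\ell)$, $\Gamma_t=t(t+1)/(4\ell)$ and $\tau_t=s_t/\Gamma_{t+1}$. Then $\Gamma_{t+1}=\Gamma_t+s_t$ and $\ell s_t^2\le\Gamma_{t+1}$. Starting from $z_0=w_0$, iterate

$$
y_t=(1-\tau_t)w_t+\tau_tz_t,\qquad z_{t+1}=z_t-s_t\hat g_t,\qquad w_{t+1}=y_t-\tau_ts_t\hat g_t,
$$

where $\hat g_t$ estimates $\nabla\phi(y_t)$. Let $V_t=\Gamma_t\phi(w_t)+\frac12\|z_t-w^*\|^2$. Smoothness and convexity give

$$
\Gamma_{t+1}\phi(w_{t+1})\le\Gamma_t\phi(w_t)+s_t\langle\nabla\phi(y_t),z_t-w^*\rangle-s_t^2\langle\nabla\phi(y_t),\hat g_t\rangle+\tfrac12s_t^2\|\hat g_t\|^2.
$$

Add $\frac12\|z_{t+1}-w^*\|^2$ and take conditional expectations. Since $\mathbb E_i\|\nabla\phi_i(y)-\nabla\phi_i(w^*)\|^2\le2\ell\phi(y)$, we obtain

$$
\mathbb E_tV_{t+1}\le V_t+s_t^2\,\mathbb E_t\|\hat g_t-\nabla\phi(y_t)\|^2\le V_t+\frac{s_t^2}B\big(2\zeta^2+4\ell\phi(y_t)\big).
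$$

Smoothness and $\phi\ge0$ imply $\phi(y)\le2\phi(y')+\ell\|y-y'\|^2$. Choosing $y'=(1-\tau_t)w_t+\tau_tw^*$ yields $\phi(y_t)\le2V_t/\Gamma_{t+1}$. Therefore

$$
\mathbb E_tV_{t+1}\le(1+8/B)V_t+2s_t^2\zeta^2/B.
$$

To finish, use $(1+8/B)^n\le e$, $\sum_{t<n}s_t^2\le n^3/(4\ell^2)$ and $\Gamma_n\ge n^2/(4\ell)$. ∎

### B.3 Proof of Lemma 2

First suppose that clients compute $P_i$ exactly. Let $r_k=2^{-k}\zeta/\mu$. We show that stage $k$ ends within root-mean-square distance $r_k$ of $x^*$.

Stage $0$ takes one round with $\alpha=0$ and averages the client minimizers. Each is within $\|\nabla f_i(x^*)\|/\mu$ of $x^*$, so the claim holds.

In stage $k\ge1$, set $\alpha=4^k\mu$ and $\ell=\min(\alpha,L)$. By Lemma 5, $\|x_\alpha-x^*\|\le r_k/2$. The previous output $w_0$ thus satisfies $\mathbb E\|w_0-x_\alpha\|^2\le(5r_k/2)^2$. Apply Lemma 6 to the $\tilde f_i$ with

$$
n=\lceil35\sqrt{\ell/\mu}\rceil,\qquad B=\lceil192n\alpha/\ell\rceil.
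$$

Strong convexity and the identity $\zeta^2=\alpha\mu r_k^2$ give

$$
\mathbb E\|w_n-x_\alpha\|^2\le r_k^2\Big(\frac{150\ell}{\mu n^2}+\frac{24n\alpha}{\ell B}\Big)\le\frac{r_k^2}4.
$$

This proves the claim. Each estimate takes $\lceil B/M\rceil$ rounds, so the stage costs $O(\min(2^k,\sqrt\kappa)+4^k/M)$ rounds. Summing until $r_k\le\varepsilon/2$ gives the stated count. This exact version needs no bound on $D$. Without a bound on $L$, it costs $O(1+\nu+\nu^2/M)$ rounds.

Now replace $P_i(x)$ by the result of $K$ local steps with $\gamma=1/(2(L+\alpha))$. The error is at most

$$
\big(1-\tfrac1{2\kappa}\big)^K\|x-P_i(x)\|\le\big(1-\tfrac1{2\kappa}\big)^K\big(\|x\|+D+\|\nabla f_i(x^*)\|/\mu\big).
$$

The maps $P_i$ are $1$-Lipschitz, and the server forms finitely many fixed linear combinations. As $K\to\infty$, the output therefore converges in mean square to the exact output, uniformly over the class. So a finite $K$ suffices. ∎

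### B.4 Proof of Theorem 1

*Upper bound.* For $\eta=1$, apply Lemma 2 with accuracy $\varepsilon/3$ and use Markov's inequality.

For general $\eta$ and a tilted population, first spend $O(1+\nu^2/M)$ rounds averaging the gradients $\nabla f_i(0)$. Call the result $\hat g$, and let $\delta=\hat g-\nabla f(0)$. With probability at least $0.99$, we have $\|\delta\|\le\mu\varepsilon/2$. Put $c=(1-\eta)/(1+\eta)$, and let later clients use

$$
f_i+c\langle\hat g-\nabla f_i(0),\cdot\rangle=f+\langle(1-c)g_i+c\delta,\cdot\rangle.
$$

This population has heterogeneity at most $2\eta\zeta$, and its minimizer is within $\varepsilon/2$ of $x^*$. A client visits $0$ and then its proximal point. The weights in (1) are proportional to $(-c,1)$, so (2) holds. The exact version of Lemma 2 now gives (3), with any fixed success probability below $0.99$. For $\eta=0$, only stage $0$ is needed.

*The drift term.* This term is at most $\eta\nu$, so we may assume that $\eta\nu\ge108$. Take $N=\min(\lfloor\sqrt\kappa/10\rfloor,\lfloor\eta\nu/18\rfloor)$. Lemma 1 gives

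$$
T_\eta\ge N\log_{16}\frac{\eta\nu}{9N},\qquad\text{where}\quad\frac{\eta\nu}{9N}\ge\max\Big\{2,\frac{\eta\nu}{\sqrt\kappa}\Big\}.
$$

If $N=\lfloor\eta\nu/18\rfloor$, the bound is $\Omega(\eta\nu)$. Otherwise $N\ge\sqrt\kappa/20$, and it is $\Omega(\sqrt\kappa\log(1+\eta\nu/\sqrt\kappa))$.

*The sampling term.* We may assume that $\nu\ge2$. In one dimension, let $f_i(x)=\mu x^2/2-\xi_ix$ with $\xi_i\sim\mathcal N(\pm2\mu\varepsilon,\zeta^2)$. Then $x^*=\pm2\varepsilon$. A successful method identifies the sign with probability $4/5$ from $MT$ samples. The two sample laws have Kullback-Leibler divergence $8MT/\nu^2$, so Pinsker's inequality gives $MT\ge0.09\nu^2$. ∎

## C Proof of Theorem 2

In this appendix, constants may depend on $p$.

### C.1 Lower Bound

**Lemma 7.** *Suppose that $S$ has at most $n+1$ arguments, that its widths satisfy $w_j\asymp w$, and that $q\ge p+2+\log(n+1)$. Then $S\in C^{p+1}$. For $1\le k\le p+1$, its $k$-th derivative has norm $O((q/w)^{k-1})$ with respect to $\|\cdot\|_\infty$.*

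*Proof.* The implicit function theorem, applied to $\sum_jt_j^{q-1}=1$, shows that $\lambda\in C^p$. Hence $S\in C^{p+1}$. Since $t_j\le1$, Hölder's inequality gives

$$
1\le\sum_jt_j^{q-1-k}\le(n+1)^{k/(q-1)}\le e^p\qquad(0\le k\le p). \tag{10}
$$

Move along a line with direction $\Delta$, where $\|\Delta\|_\infty\le1$. Let $\sigma_j=(\xi_j-\lambda)/w_j$. We claim that $\sigma_j^{(k)}=O(q^{k-1}w^{-k})$ for $1\le k\le p$.

For $k=1$, differentiating the constraint shows that $\lambda'$ is a weighted average of the $\Delta_j$. For $k\ge2$, differentiate it $k$ times. The term containing $\lambda^{(k)}$ is

$$
-(q-1)\lambda^{(k)}\sum_jt_j^{q-2}/w_j.
$$

Every other term has the form $O(q^b)\sum_jt_j^{q-1-b}\prod_{l=1}^b\sigma_j^{(k_l)}$, with $b\ge2$ and $\sum_lk_l=k$. By induction and (10), it is $O(q^kw^{-k})$. The lower bound in (10) then proves the claim.

The first derivative of $S$ along the line is $\sum_jt_j^{q-1}\Delta_j$. The same expansion bounds its $k$-th derivative by $O(q^kw^{-k})$. Polarization handles mixed directions. ∎

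Let $T\ge6$. Use the population of Appendix A with $N=T$ and $q=p+2+\log(2T+1)$. Then $1\le W\le4$, $\zeta_0\le16T$, and all inner widths satisfy $w_j\asymp1/T$.

By Lemma 7, the $k$-th derivative of $\Phi$ is $O((qT)^{k-1}T^{k/2})$. That of $h_0$ is $O(T^k)$. So both functions have first derivative $O(T)$, and $k$-th derivative $O(q^{k-1}T^{3k/2-1})$ for $k\ge2$. The outer smooth maximum has $k$-th derivative $O(q^{k-1})$. The chain rule now gives

$$
\|\nabla^{p+1}f\|=O\big(q^pT^{p+1}+q^pT^{3(p+1)/2-1}\big)=O\big((\log T)^pT^{(3p+1)/2}\big).
$$

The rescaling (9) multiplies this bound by $\mu c^{1-p}$. The rescaled population therefore belongs to the class whenever

$$
C(\log T)^pT^{(5p-1)/2}\le\frac{L_p(\eta\zeta)^{p-1}}{\mu^p}=\Lambda^{(5p-1)/2}.
$$

Since $p\le(5p-1)/4$, this holds when $T$ is at most a small multiple of $\Lambda/\sqrt{\log(e+\Lambda)}$.

Lemma 4 and the probability argument in Appendix A.4 apply for every $q$. They give error greater than $\eta\zeta/(144\mu T)$ with probability at least $1/4$. This exceeds $\varepsilon$ when $T\le\eta\nu/144$. The sampling lower bound of Appendix B.4 uses quadratics, so it applies unchanged.

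### C.2 Upper Bound

Appendix B.4 gives $O(1+\eta\nu+\nu^2/M)$ rounds without any bound on $L$. We may therefore assume that $r:=\eta\zeta/(\mu(1+\Lambda))\ge\varepsilon$. Use that method to get within $r$ of $x^*$ with probability at least $0.9$. This takes $O(1+\Lambda+\nu^2/M)$ rounds.

Next, estimate $\hat g$ as in Appendix B.4, and let $\hat f=f+\langle\hat g-\nabla f(0),\cdot\rangle$. With probability at least $0.99$, its minimizer is within $\varepsilon/2$ of $x^*$. For every client,

$$
\hat f=f_i+\langle\hat g-\nabla f_i(0),\cdot\rangle.
$$

A client that visits only $0$ and a server point $x$ thus supplies the value and derivatives of $\hat f$ at $x$. All its weights in (1) are zero, so (2) holds.

We use the following result (Kovalev and Gasnikov, 2022; Carmon et al., 2022). Suppose that a convex function has an $L_p$-Lipschitz $p$-th derivative, and that we know a point within distance $R$ of a minimizer. Then $O(k)$ evaluations of the function and its first $p$ derivatives give suboptimality $O(L_pR^{p+1}/k^{(3p+1)/2})$.

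By strong convexity, the new distance is at most

$$
CR\left(\frac{L_pR^{p-1}}{\mu\,k^{(3p+1)/2}}\right)^{1/2}. \tag{11}
$$

Start with $R=2r$, for which $L_pR^{p-1}/\mu=O((1+\Lambda)^{(3p+1)/2})$, and restart whenever the distance bound halves. The costs of the restarts decrease geometrically. After $O(1+\Lambda)$ rounds, $L_pR^{p-1}/\mu$ is below a small constant. From then on, (11) with $k=1$ gives convergence of order $(p+1)/2>1$. Another $O(1+\log\log(e+\eta\nu))$ rounds bring us within $\varepsilon/2$ of the minimizer of $\hat f$. ∎

## D Proof of Theorem 3

**The population.** Set

$$
n=2T,\qquad G=\min\Big\{\frac\zeta{4\sqrt n},\frac{LD}{4n^{3/2}}\Big\},\qquad\beta=\frac{GD}{n^{3/2}}.
$$

Then $G^2/L\le\beta/4$ and $\zeta^2\ge16nG^2$. In $\mathbb R^m\times\mathbb R^m$, draw $e_1,\dots,e_n$ as before, and let $v_1,\dots,v_m$ be the coordinate vectors of the second factor. Let $H$ be the maximum of the constant $0$ and the affine pieces

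$$
h_j(z)=\beta(n+1-j)-G\langle z,e_j\rangle\quad(j\le n),\qquad s_i(z)=-\zeta\langle z,v_i\rangle\quad(i\le m).
$$

Define $f(z)=\min_\xi\,[H(\xi)+\frac L2\|\xi-z\|^2]$. This function is convex, $L$-smooth and nonnegative. It vanishes at $x^*=\frac\beta G\sum_j(n+1-j)e_j$, and $\|x^*\|\le D$.

Client $0$ has probability $1/(1+\sqrt m)$ and tilt $-\zeta m^{-1/2}\sum_iv_i$. Clients $1,\dots,m$ share the remaining probability equally and have tilts $\zeta v_i$. The tilts have norm $\zeta$ and mean zero.

**One direction per round.** Let $f^{(t)}$ be defined using only $h_1,\dots,h_t$ and the $s_i$. Consider a client $i\ne0$ that receives a point $x$ with

$$
G|\langle x,e_l\rangle|\le\beta/8\quad(l\ge t),\qquad\zeta|\langle x,v_i\rangle|\le\beta/2. \tag{12}
$$

We show that $f=f^{(t)}$ near every point it can visit.

Let $\mathcal A$ be the set of nonconstant pieces other than $s_i$. Their gradients are orthogonal to each other and to $v_i$. Let $\lambda$ be the unique solution of

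$$
\lambda=s_i(x)-\frac{\zeta^2}L+\zeta^2\sum_{\pi\in\mathcal A}\frac{(\pi(x)-\lambda)_+}{\|\nabla\pi\|^2}. \tag{13}
$$

If $\lambda<h_t(x)-\beta/2$, then (13) gives $\lambda\ge-\beta/2+\zeta^2\beta/(4G^2)\ge(4n-1/2)\beta$. This contradicts $h_t(x)\le(n+1/8)\beta$. Hence $\lambda\ge h_t(x)-\beta/2$. By (12), $\lambda$ exceeds both $0$ and every $h_j(x)$ with $j>t$.

Define

$$
\mathcal S=\{\pi\in\mathcal A:\pi(x)\ge\lambda\},\qquad V=\operatorname{span}\{\nabla\pi+\zeta v_i:\pi\in\mathcal S\}.
$$

Let $f^{\mathcal S}$ be the envelope built from $\mathcal S\cup\{s_i\}$. Its gradients are convex combinations of the gradients of those pieces, so $\nabla f^{\mathcal S}+\zeta v_i$ always lies in $V$.

For $z\in x+V$, the minimizer $\xi=z-\nabla f^{\mathcal S}(z)/L$ in this envelope can therefore be written as

$$
\xi=x+\frac\zeta Lv_i-\sum_{\pi\in\mathcal S}b_\pi(\nabla\pi+\zeta v_i),\qquad b_\pi\in\mathbb R.
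$$

By orthogonality,

$$
\pi(\xi)=\pi(x)-b_\pi\|\nabla\pi\|^2\quad(\pi\in\mathcal S),\qquad s_i(\xi)=s_i(x)-\frac{\zeta^2}L+\zeta^2\sum_{\pi\in\mathcal S} b_\pi.
$$

If every $\pi\in\mathcal S$ has $\pi(\xi)<\lambda$, then (13) gives $s_i(\xi)\ge\lambda$. So some retained piece is at least $\lambda$ at $\xi$. Every omitted piece has the same value at $\xi$ as at $x$, and that value is below $\lambda$.

Since $\xi$ depends continuously on $z$, we have $f^{\mathcal S}=f^{(t)}=f$ near $z$. In particular, the client's gradient lies in $V$ throughout $x+V$, so the client never leaves this set.

**Conclusion.** Consider the truncated run that uses $f^{(t)}$ in round $t$. Since $\|x\|\le R$, the second-moment argument of Appendix A.4 applies. For large $m$, with probability at least $3/4$, client $0$ is never sampled and (12) always holds. The true and truncated runs then agree.

The truncated output satisfies $\langle\hat x,e_{T+1}\rangle\le0$ with probability at least $1/2$. So with probability at least $1/4$, the true output has

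$$
f(\hat x)\ge h_{T+1}(\hat x)-\frac{G^2}{2L}\ge\frac78\beta T=\frac78\min\Big\{\frac{\zeta D}{16T},\frac{LD^2}{32T^2}\Big\}.
$$

Taking expectations and fixing the tuple $(e_j)$ by averaging completes the proof. ∎
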